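\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\begin{center}
{\Large\bf Large Deviations of Shepp Statistics\\
when the Hurst Index Varies in $(0,1/2]$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract:} Fix $T>0$ and let $M_H(T)$ be the largest increment of a
standard fractional Brownian motion over windows of length at most one that
start in $[0,T]$. Hashorva and Tan (2013) found the asymptotics of
$P(M_H(T)>u)$, $u\to\infty$, for a fixed Hurst index $H<1/2$. We let
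$H\in(0,1/2]$ vary with $u$ and show that, provided the probability tends to
zero, their formula holds if and only if $Hu\to\infty$ and
$(1/2-H)\ln u\to\infty$. For small $H$ it thus needs levels far above $1/H$,
although $M_H(T)$ is only about $\sqrt{8/H}$. We obtain this from an exact
asymptotic formula which, for every $\eta>0$, holds uniformly in
$(8+\eta)/u^2\le H\le1/2$. The constant $8$ cannot be lowered.

{\bf Key Words:} Shepp statistics; fractional Brownian motion; uniform
asymptotics; small Hurst index; Pickands constant.

{\bf AMS Classification:} Primary 60G15; secondary 60G70, 60G22

\section{Introduction}

Let $B_H$ be a standard fractional Brownian motion (fBm), that is, a continuous
centered Gaussian process with $B_H(0)=0$ and
$\Var(B_H(t)-B_H(s))=|t-s|^{2H}$. For a fixed $T>0$ consider the maximum of its
Shepp statistics,
$$M_H(T)=\max_{0\le\tau\le1,\ 0\le s\le T}\bigl(B_H(s+\tau)-B_H(s)\bigr).$$
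Write $\Psi$ for the standard normal tail function and $\cH_{2H}$ for the
Pickands constant. Zholud (2008) showed that $P(M_{1/2}(T)>u)$ is
asymptotically a constant multiple of $Tu^2\Psi(u)$. For fixed $H\in(0,1/2)$,
Hashorva and Tan (2013) proved that
\begin{equation}\label{HT}
P(M_H(T)>u)\sim A_H(u):=\frac TH\,2^{-1/H}\cH_{2H}^2\,u^{2/H-2}\Psi(u),
\qquad u\to\infty .
\end{equation}
The case $H>1/2$ and more general fields are treated in Tan and Yang (2015),
Tan (2015) and D\c{e}bicki, Hashorva and Ji (2016).

In these papers $H$ is fixed, so they do not say how high the level must be,
in terms of $H$, before \eqref{HT} becomes accurate. The limit $H\to0$ is the
delicate one. Uniform versions of the double sum method, such as that of
D\c{e}bicki, Hashorva and Liu (2017), rely on a fixed H\"older exponent.
Moreover, $\cH_{2H}$ vanishes superexponentially in $1/H$, so all errors have
to be compared with a very small constant whose value is unknown. The closest
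results for small $H$ are the bounds on $\cH_{2H}$ of Shao (1996) and Harper
(2017), and the bounds of order $H^{-1/2}$ on the expected maximum of fBm in
Borovkov et al.\ (2018).

We find the exact asymptotics of $P(M_H(T)>u)$ uniformly over all $H\le1/2$ with
$Hu^2\ge8+\eta$, for any $\eta>0$. For $Hu^2\le8-\eta$ the probability tends
to one. This gives the precise range of validity of \eqref{HT} as a large
deviation formula. If $Hu\to a\in(0,\infty)$, then \eqref{HT} is too large by
the factor $e^{2/a^2}$. If $1/2-H=O(1/\ln u)$, then it is too small.

We work with the Laplace transform of $M_H(T)$ and return to the tail by
Ehrhard's inequality. For a fixed Gaussian field, recovering the tail from the
Laplace transform is an idea of Lifshits (1994). The constant $8$ comes from
comparing fBm with Gaussian fields on trees, namely the generalised random
energy models of Derrida (1985); see also Bovier and Kurkova (2004).

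Section 2 states the results and Section 3 contains the proofs.

\section{Main Result}

Two constants appear below. The first is the Pickands constant
$$\cH_{2H}=\lim_{S\to\infty}S^{-1}\,
\E\exp\Bigl(\max_{t\in[0,S]}\bigl(\sqrt2B_H(t)-t^{2H}\bigr)\Bigr)\in(0,\infty).$$
We have $\cH_1=1$ (Piterbarg (1996)), and $H\mapsto\cH_{2H}$ is continuous on
$(0,1]$ (D\c{e}bicki (2006)). The second is of the Pickands--Piterbarg type
introduced by D\c{e}bicki, Hashorva and Ji (2016). Let $W_1,W_2$ be independent
copies of $B_{1/2}(t)-t/2$. For $\kappa\in(0,1]$ put
\begin{equation}\label{R}
g_\kappa(S)=\E\max_{0\le t\le s\le S}e^{W_1(s)+W_2(t)-\kappa(s-t)/2},\qquad
R(\kappa)=2\kappa\lim_{S\to\infty}\frac{g_\kappa(S)}S,
\end{equation}
and set $R(0)=1$. Lemma \ref{laplace} shows that the limit exists, that $R$ is
continuous on $[0,1]$, and that $R(\kappa)\ge1+\kappa$.

\begin{theo}\label{main}
Fix $T>0$ and $\eta\in(0,8)$, and let $u\to\infty$.

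(i) Put $\lambda=\frac12\bigl(u+\sqrt{u^2-8/H}\bigr)$. Uniformly in
$(8+\eta)/u^2\le H\le1/2$,
\begin{equation}\label{formula}
P(M_H(T)>u)\sim T\,2^{-1/H}\cH_{2H}^2\,R(u^{2-1/H})\,
\frac{\lambda^{2/H}}{1+H\lambda^2}\,
\frac{e^{\lambda^2/2-\lambda u}}{\sqrt{2\pi(\lambda^2-2/H)}}.
\end{equation}

(ii) Uniformly in $0<H\le(8-\eta)/u^2$ we have $P(M_H(T)>u)\to1$.
\end{theo}

For $\ve\in(0,1)$ and $H<1/2$, define the level from which \eqref{HT} has
relative error at most $\ve$ by
$$u_H(\ve)=\inf\Bigl\{u_0>0:\ \Bigl|\frac{P(M_H(T)>u)}{A_H(u)}-1\Bigr|\le\ve
\ \text{ for all }u\ge u_0\Bigr\}.$$

\begin{cor}\label{range}
Fix $T>0$.

(i) Let $u\to\infty$ and let $H=H_u\in(0,1/2]$ satisfy $\liminf Hu^2\ge8$, as is
the case whenever $P(M_H(T)>u)\to0$. Then
\begin{equation}\label{ratio}
\frac{P(M_H(T)>u)}{A_H(u)}=e^{-2/(Hu)^2}R(u^{2-1/H})+o(1).
\end{equation}
The ratio tends to $1$ if and only if $Hu\to\infty$ and
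$(1/2-H)\ln u\to\infty$.

(ii) For every $\ve\in(0,1)$,
$$\lim_{H\downarrow0}H\,u_H(\ve)=\sqrt{\frac{2}{|\ln(1-\ve)|}},\qquad
\liminf_{H\uparrow1/2}\,(1-2H)\ln u_H(\ve)\ge\frac12\ln\frac1\ve .$$
\end{cor}

\textbf{Remark}. a) No other choice of the $H$-dependent constant in \eqref{HT}
repairs the formula at levels of order $1/H$. Indeed, for the same $H$ the
levels $u=a/H$ give different factors $e^{-2/a^2}$ for different $a$.

b) If $u\sqrt H\to y\in(\sqrt8,\infty)$, then \eqref{formula} and Lemma
\ref{pickands} give, with $\theta=\frac12(y+\sqrt{y^2-8})$,
$$-H\ln P(M_H(T)>u)\to\frac{\theta^2}2-1-\ln\frac{\theta^2}2 .$$
Theorem \ref{main} does not describe the transition window $Hu^2\to8$.

\section{Proofs}

Throughout, $H\le1/2$, $B=B_H$ is defined on the whole line, and $M=M_H(T)$.
Positive constants $c,C$ may change from line to line. The variogram of a field
$X$ is the function $\Var(X(p)-X(q))$. For a continuous centered Gaussian field
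$X$ and a continuous function $h$ on a compact set, put
$$\cW(X,h)=\E\max_p e^{X(p)-\frac12\Var X(p)+h(p)},\qquad \cW(X)=\cW(X,0).$$
We begin with a known inequality of Slepian type, see e.g.\ D\c{e}bicki and
Hashorva (2020), and include its short proof.

\begin{lem}\label{compare}
If the variogram of $X$ is at most that of $X'$, then $\cW(X,h)\le\cW(X',h)$.
\end{lem}

\textbf{Proof:} We may take the index set finite and $X,X'$ independent. Call
their variograms $\gamma,\gamma'$. For $\beta>1$, the partial derivatives of
$F(x)=(\sum_ie^{\beta x_i})^{1/\beta}$ satisfy $\sum_jF_{ij}=F_i$, and
$F_{ij}\le0$ for $i\ne j$. Put $X_t=\sqrt tX'+\sqrt{1-t}X$ and
$Z_t=X_t-\frac12\Var X_t+h$. Gaussian integration by parts gives
$$\frac d{dt}\E F(Z_t)=-\frac14\sum_{i\ne j}(\gamma'_{ij}-\gamma_{ij})\,
\E F_{ij}(Z_t)\ge0 .$$
Now let $\beta\to\infty$. \hfill$\Box$

\medskip
Define
$$w(S)=w_H(S)=\cW(B|_{[0,S]}),\qquad
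\cP=\cP_H=\lim_{S\to\infty}\frac{w(S)}S=2^{-1/(2H)}\cH_{2H}.$$
By Lemma \ref{compare}, every interval of length $S$ gives the same value
$w(S)$. So $w$ is nondecreasing and subadditive. For small $H$ we also use
$$V(\theta)=\cW(\theta H^{-1/2}B|_{[0,1]}),\qquad\text{so that}\qquad
w(S)=V(\sqrt H\,S^H).$$
Note that $\cW$ factorises for a sum of independent fields on a product of index
sets.

Two elementary bounds will be used repeatedly. Put
$\xi(K)=\max_Ke^{X-\frac12\Var X}$, and let $\gamma_*$ be the minimum of the
variogram of $X$ on $K\times K'$. The parallelogram identity gives
\begin{equation}\label{overlap}
\E\sqrt{\xi(K)\xi(K')}\le e^{-\gamma_*/8}\,
\cW\Bigl(\tfrac12(X(p)+X(q))\big|_{(p,q)\in K\times K'}\Bigr).
\end{equation}
Next, take two intervals of length at most $S$ at distance at least $\ve S$. An
increment of $B$ within the first and an increment within the second have
correlation of modulus at most
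\begin{equation}\label{corr}
\chi(\ve):=\tfrac12\bigl((1+\ve)^{2H}-\ve^{2H}\bigr)\le\tfrac12 .
\end{equation}
Indeed, if the increments have lengths $a\le b$ and are at distance $d$, then by
concavity their covariance lies in $[-\frac12((d+a)^{2H}-d^{2H}),0]$. Divide by
$a^Hb^H\ge a^{2H}$ and use that $\chi$ is nonincreasing. Note that
$\chi(1)\le H$.

The behaviour for small $H$ is governed by the functions
$$\ell(\theta)=\begin{cases}\sqrt2\,\theta-\theta^2/4,&0\le\theta\le\sqrt2,\\
3/2+\ln(\theta/\sqrt2),&\theta\ge\sqrt2,\end{cases}
\qquad f(\theta)=\ell(\theta)+\frac{\theta^2}4 .$$
The function $f$ is convex, equals $\sqrt2\theta$ on $[0,\sqrt2]$, and is
strictly convex afterwards. Hence
\begin{equation}\label{gap}
\Gamma(\theta):=f(\theta)-2f(\theta/2)
=\ell(\theta)+\theta^2/8-2\ell(\theta/2)>0\qquad\text{for }\theta>\sqrt2 .
\end{equation}

\begin{lem}\label{tree}
As $H\to0$, we have $H\ln V(\theta)\le\ell(\theta)+o(1)$ uniformly in
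$\theta>0$, and $H\ln V(\theta)\to\ell(\theta)$ for fixed $\theta$. Moreover,
$\E M\sim\sqrt{8/H}$.
\end{lem}

\textbf{Proof:} The variables $N_{\cdot}$ below are independent and standard
normal.

\emph{Upper bounds.} Put $q=2^{-H}$, $\sigma_j^2=\frac12(1-q^2)q^{2(j-1)}$ and
$$U(t)=\sum_{j\ge1}\sigma_jN_{j,\lfloor2^jt\rfloor},\qquad t\in[0,1).$$
Then $\Var U(t)=1/2$. If the binary digits of $t,t'$ first differ at place
$k+1$, then $\Var(U(t)-U(t'))=q^{2k}\ge|t-t'|^{2H}$.

Truncate the sum at some depth. Let $U_j$ be the maximum, over one dyadic
interval of length $2^{-(j-1)}$, of the sum of the terms with index at least
$j$. Then $U_j$ is the larger of two independent copies of
$\sigma_jN+U_{j+1}$. The function
$\psi_j(\beta)=\beta^{-1}\ln\E e^{\beta U_j}$ is nondecreasing, and
$\beta_j=\sqrt{2\ln2}/\sigma_j$ increases with $j$. Therefore
$$\psi_j(\beta_j)\le\frac{\ln2}{\beta_j}+\frac{\beta_j\sigma_j^2}2
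+\psi_{j+1}(\beta_j)\le\sqrt{2\ln2}\,\sigma_j+\psi_{j+1}(\beta_{j+1}).$$
Also $\beta_1\ge\sqrt{2/H}$. Iterating, and removing the truncation by Fatou's
lemma, we obtain for the maximum over any finite subset of $[0,1)$ and
$0<x\le\sqrt{2/H}$
$$\E\max U\le\frac1x\ln\E e^{x\max U}\le
m_H:=\Bigl(\frac{1+q}{1-q}\ln2\Bigr)^{1/2}\sim\sqrt{2/H}.$$
The Sudakov--Fernique inequality gives $\E\max_{[0,1]}B\le m_H$. Lemma
\ref{compare} gives $H\ln V(\theta)\le\theta\sqrt H\,m_H-\theta^2/4$ for
$\theta\le\sqrt2$. For larger $\theta$, subadditivity of $w$ gives
$V(\theta)\le2(\theta/\sqrt2)^{1/H}V(\sqrt2)$. This proves the uniform upper
bound.

\emph{Lower bounds.} Fix $\delta>0$ and an integer $m$. Put
$b=\lceil e^{\delta/H}\rceil$, and now let $q=(2b)^{-H}$ and
$\sigma_j^2=\frac12(1-q^2)q^{2j}$. On the points
$t=\sum_{j=1}^m2a_j(2b)^{-j}$, $a_j\in\{0,\dots,b-1\}$, define
$U(t)=\sum_{j=1}^m\sigma_jN_{a_1,\dots,a_j}$. Points whose digits first differ
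at place $k$ are at least $(2b)^{-k}$ apart, and the variogram of $U$ at such a
pair is at most $q^{2k}$. So the variogram of $U$ is at most that of $B$.

Choosing $a_1,a_2,\dots$ greedily shows that $\max U\ge\sum_j\sigma_jZ_j$, where
the $Z_j$ are independent maxima of $b$ standard normal variables. As $H\to0$,
$$\sigma_j\to s_j:=\bigl(\tfrac12(1-e^{-2\delta})\bigr)^{1/2}e^{-j\delta},
\qquad H\ln P(Z_j\ge y/\sqrt H)\to\delta-\frac{y^2}2\quad(y\ge\sqrt{2\delta}).$$
Take $y=\max(\theta s_j,\sqrt{2\delta})$ in the $j$th factor. Lemma
\ref{compare} yields
$$\liminf_{H\to0}H\ln V(\theta)\ge
\sum_{j=1}^m\Bigl(\delta-\tfrac12\bigl(\sqrt{2\delta}-\theta s_j\bigr)_+^2\Bigr).$$
Put $m=\lfloor L/\delta\rfloor$, and let $\delta\to0$ and then $L\to\infty$. The
sum tends to
$$\int_0^\infty\Bigl(1-\bigl(1-\theta e^{-x}/\sqrt2\bigr)_+^2\Bigr)dx
=\ell(\theta).$$
Similarly, $\liminf\sqrt H\,\E\max_{[0,1]}B\ge\sqrt{2\delta}\sum_{j\le m}s_j$,
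and the right side tends to $\sqrt2$. Thus $\E\max_{[0,1]}B\sim\sqrt{2/H}$.
Finally, with $r=\min(T,1/2)$,
$$\max_{[r,2r]}B-\min_{[0,r]}B\le M\le\max_{[0,T+1]}B-\min_{[0,T+1]}B,$$
and self-similarity gives $\E M\sim\sqrt{8/H}$. \hfill$\Box$

\medskip
Lemma \ref{tree} is accurate only up to factors $e^{o(1/H)}$. It nevertheless
implies that $w(S)/S$ equals its limit up to a factor $1+o(1)$ as soon as
$\sqrt H\,S^H$ exceeds $\sqrt2$ by a fixed amount.

\begin{lem}\label{pickands}
Fix $\theta_0>\sqrt2$. As $H\to0$, we have $w(S)\sim\cP S$ uniformly over
$\sqrt H\,S^H\ge\theta_0$. Moreover, $\cP=K_He^{o(1/H)}$, where
$K_H=(e^3H/2)^{1/(2H)}$.
\end{lem}

\textbf{Proof:} Put $\theta=\sqrt H\,S^H\ge\theta_0$, so that
$e^{\ell(\theta)/H}=K_HS$. With $X=B$ in the definition of $\xi$,
$$D(S):=2w(S)-w(2S)=\E\min\bigl(\xi([0,S]),\xi([S,2S])\bigr)\ge0 .$$
Let $\delta\in(0,1/2)$ satisfy $\theta_0^{1-\delta}>\sqrt2$, and put
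$\ve=\theta^{-\delta/H}$. The minimum is at most
$$\xi([S-\ve S,S])+\sqrt{\xi([0,S-\ve S])\,\xi([S,2S])}.$$
By \eqref{overlap}, \eqref{corr} and Lemma \ref{compare},
$$D(S)\le V(\theta^{1-\delta})+e^{-\theta^{2-2\delta}/(8H)}\,
V\bigl(\tfrac12\theta\sqrt{1+\chi(\ve)}\bigr)^2,$$
where $0\le\chi(\ve)\le\frac12(4^H-\theta^{-2\delta})$. By Lemma \ref{tree}, $H$
times the logarithms of the two terms are at most
$$\ell(\theta)-\delta\ln\theta\qquad\text{and}\qquad
-\theta^{2-2\delta}/8+2\ell\bigl(\tfrac12\theta\sqrt{1+\chi(\ve)}\bigr),$$
up to a uniform $o(1)$. The second expression is at most
$-\theta/8+2\ell(\theta)$. This is below $\ell(\theta)-\ln\theta$ for
$\theta\ge\theta_1$, where $\theta_1>\theta_0$ does not depend on $\delta$ or
$H$. On $[\theta_0,\theta_1]$ the second expression converges uniformly to
$\ell(\theta)-\Gamma(\theta)$ as $\delta,H\to0$. In view of \eqref{gap}, we can
fix $\delta$ and $c>0$ such that, for all small $H$,
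$$D(S)\le K_HS\,\theta^{-c/H}\qquad\text{whenever }\theta\ge\theta_0 .$$
Doubling $S$ multiplies $\theta$ by $2^H$. Hence
\begin{equation}\label{telescope}
0\le\frac{w(S)}S-\cP=\sum_{k\ge0}\frac{D(2^kS)}{2^{k+1}S}
\le CK_H\theta_0^{-c/H}.
\end{equation}
At $\theta=\theta_0$, Lemma \ref{tree} gives $w(S)/S=K_He^{o(1/H)}$. So
\eqref{telescope} implies $\cP=K_He^{o(1/H)}$, and therefore its right side is
$o(\cP)$. \hfill$\Box$

\begin{lem}\label{laplace}
The limit in \eqref{R} exists, $R$ is continuous on $[0,1]$, and
$R(\kappa)\ge1+\kappa$. Along any sequence of pairs $(H,\lambda)$ with
$\lambda\to\infty$, $\liminf H\lambda^2>2$ and $\lambda^{2-1/H}\to\kappa$,
$$\E e^{\lambda M}\sim R(\kappa)\Lambda,\qquad
\Lambda:=T\cP^2\,\frac{\lambda^{2/H}e^{\lambda^2/2}}{1+H\lambda^2}.$$
\end{lem}

\textbf{Proof:} Put $n=\lambda^{1/H}$ and $\theta=\lambda\sqrt H$. Passing to
subsequences, we may assume that $H\to H_0\in[0,1/2]$ and
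$\theta\to\theta_*\in(\sqrt2,\infty]$. Let
$$Y(s,t)=B(t)-B(s),\qquad v(s,t)=\tfrac12\lambda^2|t-s|^{2H},\qquad
\zeta(K)=\max_Ke^{\lambda Y},$$
so that $\E\zeta(K)=\cW(\lambda Y|_K,v)$. Write $v(K)=\max_Kv$ and
$$\cA_\ve=\{(s,t):0\le s\le T,\ \ve\le t-s\le1\}.$$
Then $e^{\lambda M}=\zeta(\cA_0)$. Distances in the plane are taken in the
maximum norm.

\emph{Step 1: covariance estimates.} Let $\gamma$ be the variogram of $Y$ at
$(s,t),(s',t')$, and put $\gamma_0=|s-s'|^{2H}+|t-t'|^{2H}$. Always
$\gamma\le2\gamma_0$. Suppose that both points lie in
$[-1,T+2]^2\cap\{t-s\ge\ve/2\}$, at distance $r$. Then, uniformly in $H$,
\begin{equation}\label{cov}
|\gamma-\gamma_0|\le C_\ve Hr\,\gamma_0\quad\text{if }r\le\ve/8,
\qquad\qquad\gamma\ge c_\ve\gamma_0\quad\text{for all }r.
\end{equation}
The first bound holds because
$\gamma-\gamma_0=-2\Cov(B(t)-B(t'),B(s)-B(s'))$ has modulus at most
$2H(\ve/4)^{2H-2}|s-s'||t-t'|$. It implies the second for $r\le r_0(\ve)$. For
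$r\ge r_0$ and small $H$, use
\begin{align*}
\gamma-\gamma_0&=|t-s|^{2H}+|t'-s'|^{2H}-|t-s'|^{2H}-|t'-s|^{2H}\\
&\ge2(\ve/2)^{2H}-2(T+3)^{2H}\ge-C_\ve H.
\end{align*}
For $r\ge r_0$ and $H$ bounded away from zero, use compactness and the fact that
$\gamma>0$.

Let $Q,Q'$ be compact subsets of squares of side $\rho$. Lemma \ref{compare}
gives
\begin{equation}\label{one}
\E\zeta(Q)\le e^{v(Q)}\,w(2^{1/(2H)}n\rho)^2 .
\end{equation}
If $Q,Q'\subset\cA_\ve$ are at distance $r$, then also
\begin{equation}\label{two}
\E\sqrt{\zeta(Q)\zeta(Q')}\le
e^{(v(Q)+v(Q'))/2}\,e^{-c_\ve(nr)^{2H}}\,w(n\rho)^4 .
\end{equation}
This follows from \eqref{overlap}, \eqref{cov} and Lemma \ref{compare}, since
$\Var(\frac12\sum_{i=1}^4\Delta_i)\le\sum_{i=1}^4\Var\Delta_i$ for any four
increments $\Delta_i$. We shall combine these bounds with
\begin{equation}\label{bonf}
0\le\sum_ix_i-\max_ix_i\le\sum_{i<j}\sqrt{x_ix_j},\qquad x_i\ge0 .
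\end{equation}

In Steps 2--4 we assume $H_0=0$, so that $\kappa=0$. Fix
$\theta_0\in(\sqrt2,\theta_*)$ and $\ve=2^{-k_0}$ with an integer $k_0\ge1$. By
Lemma \ref{pickands},
\begin{equation}\label{size}
H\ln\bigl((1+\theta^2)\Lambda\bigr)=2f(\theta)+o(1).
\end{equation}

\emph{Step 2: short windows.} For $k\ge k_0$ put $\vartheta_k=\theta2^{-kH}$.
The strip $\Sigma_k=\cA_0\cap\{2^{-k-1}\le t-s\le2^{-k}\}$ is covered by $C2^k$
squares $I\times J$ of side $2^{-k-3}$, with $I$ and $J$ at least $2^{-k-3}$
apart. On each of them $\gamma\le(1+H)\gamma_0$, by \eqref{corr}. Since
$(1+H)^{1/(2H)}<8$, Lemma \ref{compare} gives
$$\E\zeta(\Sigma_k)\le C2^ke^{\vartheta_k^2/(2H)}\,w(n2^{-k})^2 .$$

If $\vartheta_k\ge\theta_0$, then $w(n2^{-k})\le2\cP n2^{-k}$ by Lemma
\ref{pickands}. As $1-4^{-H}\ge H$, these strips together contribute at most
$$C\ve\,\cP^2n^2e^{\lambda^2/2-\theta^2/2}\le C\ve\Lambda,$$
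with $C$ independent of $\ve$.

Put $\phi(x)=2f(x)-\ln x$. Since $f'\ge\sqrt2$, we have $\phi'\ge1/2$ on
$[1/2,\infty)$. There are $O(1/H)$ strips with $1/2<\vartheta_k<\theta_0$. For
each of them, Lemma \ref{tree} gives
$$H\ln\E\zeta(\Sigma_k)\le\ln\theta+\phi(\vartheta_k)+o(1)
\le\ln\theta+\phi(\theta_0)+o(1).$$

Let $k_1$ be the first index with $\vartheta_{k_1}\le1/2$, so that
$\vartheta_{k_1}\to1/2$. The remaining set $\Sigma=\cA_0\cap\{t-s\le2^{-k_1}\}$
is covered by $C2^{k_1}$ squares of side $2^{-k_1}$. By \eqref{one} and Lemma
\ref{tree},
$$H\ln\E\zeta(\Sigma)\le\ln\theta+\ln2+\tfrac18+2\ell(1/\sqrt2)+o(1)
=\ln\theta+\ln2+\tfrac{15}8+o(1).$$
Here $\ln2+\frac{15}8<4-\ln\sqrt2=\phi(\sqrt2)<\phi(\theta_0)$.

Since $2f(\theta)=\ln\theta+\phi(\theta)$, \eqref{size} shows that the last two
contributions, divided by $\Lambda$, total at most
$$(1+\theta^2)\exp\Bigl(-\frac{\theta-\theta_0+o(1)}{2H}\Bigr)\to0 .$$
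Therefore
\begin{equation}\label{short}
0\le\E e^{\lambda M}-\E\zeta(\cA_\ve)\le(C\ve+o(1))\Lambda .
\end{equation}

\emph{Step 3: the single sum.} Use the grid of mesh
$\rho=\lambda^{-2}=H/\theta^2$. We have
$$\theta':=\sqrt H\,(n\rho)^H=\theta^{1-2H}H^H\to\theta_* .$$
Fix $a\in(0,1]$, and let $Q$ be a square of side $a\rho$ inside a grid square
that meets $\cA_\ve$. On that grid square $v$ varies by at most
$C_\ve H\lambda^2\rho=o(1)$. By \eqref{cov} and Lemma \ref{compare},
$\cW(\lambda Y|_Q)$ lies between the two numbers
$w\bigl((1\pm C_\ve H\rho)^{1/(2H)}an\rho\bigr)^2$. So Lemma \ref{pickands}
gives, uniformly in $Q$,
\begin{equation}\label{square}
\E\zeta(Q)\sim\cP^2n^2\int_Qe^v .
\end{equation}
For $\tau\in[\ve,1]$ we have
$\frac12\lambda^2(\tau^{2H}-1)=\theta^2(1+o(1))\ln\tau$, uniformly. Hence
$$\cP^2n^2\int_{\cA_\ve}e^v=(1+O(\ve)+o(1))\Lambda .$$
The $O(1/\rho)$ grid squares that meet the boundary of $\cA_\ve$ contribute
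$O(\rho(1+\theta^2)\Lambda)=o(\Lambda)$. Summing \eqref{square} with $a=1$ and
using \eqref{short}, we obtain $\limsup\E e^{\lambda M}/\Lambda\le1+C\ve$.

\emph{Step 4: the double sum.} Call the intervals $[j\rho,(j+1-\ve)\rho]$,
$j\in\mathbb Z$, reduced. Consider the squares $I\times J\subset\cA_\ve$ with
$I,J$ reduced. By Step 3, the sum of $\E\zeta(I\times J)$ over them is at least
$(1-C\ve+o(1))\Lambda$. There are $O(\lambda^8)$ pairs of such squares. We claim
that, uniformly over distinct $Q=I\times J$ and $Q'=I'\times J'$,
\begin{equation}\label{pair}
\E\sqrt{\zeta(Q)\zeta(Q')}=o(\lambda^{-8}\Lambda).
\end{equation}
Given this, \eqref{bonf} yields $\liminf\E e^{\lambda M}/\Lambda\ge1-C\ve$, and
letting $\ve\to0$ settles the case $H_0=0$.

Suppose first that $\theta_*=\infty$. Eventually $\theta'\ge\sqrt\theta$ and
$\cP n\ge1$. By \eqref{two} and Lemma \ref{tree}, the left side of \eqref{pair}
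is at most
$$e^{\lambda^2/2}\exp\Bigl(\frac{-c_\ve\theta'^2+4\ell(\theta')+o(1)}H\Bigr)
\le e^{\lambda^2/2-c_\ve\theta/H}.$$
Since $\theta/H\ge\lambda$, this proves \eqref{pair}.

Now let $\theta_*<\infty$, and put $X(t)=B(t)-\int_0^1B(x)\,dx$. Uniformly on
$[0,T+1]$ we have $\int_0^1|t-x|^{2H}dx\to1$, and hence
$$\Cov(X(s),X(t))=\tfrac12\bigl(1-|t-s|^{2H}\bigr)+o(1).$$
Take distinct reduced intervals $I_1,\dots,I_k\subset[0,T+1]$, $k\le4$, and
$a_i\in\{\pm\frac12,\pm1\}$. As $(\ve\rho)^{2H}\to1$, the field
$\sum_ia_iX(t_i)$, $t_i\in I_i$, has variance $\frac12\sum_ia_i^2+o(1)$. By
\eqref{corr} its variogram is at most
$(1+3\chi(\ve))\sum_ia_i^2|t_i-t_i'|^{2H}$, and $\chi(\ve)\to0$. Lemmas
\ref{compare} and \ref{tree} therefore give
\begin{equation}\label{indep}
H\ln\E\exp\Bigl(\lambda\sum_i\max_{I_i}(a_iX)\Bigr)
\le\sum_if(|a_i|\theta_*)+o(1).
\end{equation}
We have
$$\sqrt{\zeta(Q)\zeta(Q')}=\exp\Bigl(\frac\lambda2\bigl(\max_JX+\max_I(-X)
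+\max_{J'}X+\max_{I'}(-X)\bigr)\Bigr).$$
The interval $I$ lies to the left of $J$, the interval $I'$ lies to the left of
$J'$, and $Q\ne Q'$. So at least three of the four intervals are distinct. If
all four are, the bound in \eqref{indep} is $4f(\theta_*/2)+o(1)$. If one
interval occurs twice, the average of its two terms is at most the larger of
$\max X$ and $\max(-X)$ over that interval. We apply \eqref{indep} with $k=3$ to
both signs and get the bound $f(\theta_*)+2f(\theta_*/2)+o(1)$. In either case
$$H\ln\E\sqrt{\zeta(Q)\zeta(Q')}\le2f(\theta_*)-\Gamma(\theta_*)+o(1).$$
Since $H\ln\lambda\to0$, \eqref{pair} follows from \eqref{gap} and \eqref{size}.

\emph{Step 5: the case $H_0>0$.} Here we follow the usual double sum scheme of
Piterbarg (1996). Put
$$\kappa_\lambda=2H\lambda^2/n\le1,\qquad
\Lambda_1=ne^{\lambda^2/2}/\kappa_\lambda .$$
Then $\kappa_\lambda\to\kappa$, $n\kappa_\lambda\to\infty$ and, by continuity of
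the Pickands constant, $\Lambda\sim2T\cP_{H_0}^2\Lambda_1$. On bounded
intervals $B_H$ converges weakly to $B_{H_0}$. Exponentials of its maxima are
uniformly integrable by the Borell--TIS inequality, so the corresponding
functionals $\cW$ converge.

Now $n$ grows at most polynomially in $\lambda$. By \eqref{one} with $\rho=1/n$,
the windows with $t-s\le1/2$ contribute at most
$Cn^2\exp(4^{-H}\lambda^2/2)=o(\Lambda_1)$. On $\cA_{1/2}$ use the coordinates
$x=ns$, $y=n(t-1)$, and put $d=x-y\in[0,n/2]$. Then
\begin{equation}\label{drift}
v-\lambda^2/2=-\tfrac12\kappa_\lambda d\,(1+O(d/n)),\qquad
v-\lambda^2/2\le-\tfrac12\kappa_\lambda d .
\end{equation}
Fix an integer $S$. Let cells be the squares $[i,i+1]\times[j,j+1]$, $i\ge j$,
intersected with $\cA_{1/2}$. Group them into blocks according to the value of
$(\lfloor i/S\rfloor,\lfloor j/S\rfloor)$. By \eqref{cov}, on every block the
variogram of $\lambda Y$ is $(1+o(1))(|x-x'|^{2H}+|y-y'|^{2H})$, uniformly.

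Given $k=i-j$ and $m\in\mathbb Z^2$, the cells $(i,j)$ and $(i,j)+m$ lie in
different blocks for at most $Cn|m|/S$ values of $i$. Apply \eqref{bonf} to the
blocks, and bound each term on its right side by the sum over the corresponding
pairs of cells. Index each pair by its cell with the smaller $k$. Then
\eqref{two} and \eqref{drift} give
\begin{align*}
0\le\sum_{\text{blocks }K}\E\zeta(K)-\E\zeta(\cA_{1/2})
&\le\frac{Cne^{\lambda^2/2}}S\sum_{k\ge0}e^{-\kappa_\lambda k/2}
\sum_{m\in\mathbb Z^2}|m|e^{-c|m|^{2H}}\\
&\le C\Lambda_1/S,
\end{align*}
with $C$ independent of $S$.

Let $\kappa=0$. Then $v$ varies by $o(1)$ on each block, and a full square block
$K$ has $\E\zeta(K)\sim w_{H_0}(S)^2e^{v(K)}$. By \eqref{drift}, the sum over
full blocks is $(2T+o(1))S^{-2}w_{H_0}(S)^2\Lambda_1$. For fixed $S$, the other
blocks contribute $O((n+1/\kappa_\lambda)e^{\lambda^2/2})=o(\Lambda_1)$. Letting
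$S\to\infty$ gives $\E e^{\lambda M}\sim\Lambda$.

Let $\kappa>0$. Then $H_0=1/2$ and $\Lambda\sim T\Lambda_1/2$. There are
$Tn/S+O(1)$ blocks along the diagonal $x=y$. All but the last are translates of
the triangle $\{0\le y\le x\le S\}$, and Lemma \ref{compare} and \eqref{drift}
give $\E\zeta(K)\sim g_\kappa(S)e^{\lambda^2/2}$ for them. At most $Cnk/S$ cells
with $i-j=k$ lie outside the diagonal blocks. By \eqref{one}, all such cells
together contribute at most $C_\kappa\Lambda_1/S$. So for every $S$, the upper
and lower limits of $\E e^{\lambda M}/\Lambda$ are within $C_\kappa/S$ of
$2\kappa g_\kappa(S)/S$. It follows that both quantities converge, to the same
finite limit. The restriction to integers $S$ is immaterial because $g_\kappa$
is monotone. Every $\kappa\in(0,1]$ occurs, since we can choose $H$ with
$\lambda^{2-1/H}=\kappa$. This proves the existence of $R$ and the asymptotic
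formula.

\emph{Step 6: properties of $R$.} Let $\kappa_j\in(0,1]$ tend to $\kappa$.
Choose $\lambda_j\ge j$ and $H_j\in[1/4,1/2]$ such that
$\lambda_j^{2-1/H_j}=\kappa_j$ and the corresponding ratio
$\E e^{\lambda M}/\Lambda$ is within $1/j$ of $R(\kappa_j)$. These ratios tend
to $R(\kappa)$, so $R$ is continuous.

To bound $g_\kappa(S+L)$ from below, let $t$ be the maximiser of $W_2$ on
$[0,S]$ and let $s$ range over $[t,t+L]$. By independence,
$$g_\kappa(S+L)\ge w_{1/2}(S)\;
\E\max_{0\le s\le L}e^{B_{1/2}(s)-(1+\kappa)s/2}.$$
The overall maximum of $B_{1/2}(s)-(1+\kappa)s/2$ is exponential with rate
$1+\kappa$. So the last expectation tends to $(1+\kappa)/\kappa$ as
$L\to\infty$. Since $w_{1/2}(S)/S\to1/2$, we get $R(\kappa)\ge1+\kappa$.
\hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{main}.} The Gaussian Poincar\'e inequality gives
$\Var M\le1$. Part (ii) thus follows from $\E M\sim\sqrt{8/H}$ and Chebyshev's
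inequality.

For (i), put $z=2/(H\lambda^2)$. Then
\begin{equation}\label{saddle}
u=\lambda+\frac2{H\lambda}=\lambda(1+z),\qquad Hu^2=\frac{2(1+z)^2}z,
\end{equation}
and $z\in(0,1)$ is bounded away from $1$. It suffices to consider sequences
along which $H$ converges, $z\to z_*\in[0,1)$ and $u^{2-1/H}\to\kappa$. For
fixed real $a$ we have $\ln(\lambda+a)\sim\ln u$. So
$(\lambda+a)^{2-1/H}\to\kappa$, and Lemma \ref{laplace} applies to $\lambda+a$.
The function
$$\mu(x)=\frac{\lambda e^{\lambda(u+x)}P(M>u+x)}{\E e^{\lambda M}},
\qquad x\in\mathbb R,$$
is a probability density. By Lemma \ref{laplace} and \eqref{saddle},
\begin{align*}
\int e^{ax}\mu(x)\,dx&=\frac{\lambda e^{-au}}{\lambda+a}\,
\frac{\E e^{(\lambda+a)M}}{\E e^{\lambda M}}\\
&\sim\exp\Bigl(\frac{a^2}2+\frac2H\Bigl(\ln\bigl(1+\frac a\lambda\bigr)
-\frac a\lambda\Bigr)\Bigr)\to e^{(1-z_*)a^2/2}.
\end{align*}
So $\mu(x)\,dx$ converges weakly to the normal law $N(0,1-z_*)$. We need
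convergence of the density at $0$.

Let $\Phi=1-\Psi$. By Ehrhard (1983), the map $K\mapsto\Phi^{-1}(P(B\in K))$ is
concave under Minkowski combinations of closed convex sets of paths. As $M$ is a
convex functional of the path, $G(x)=\Phi^{-1}(P(M\le x))$ is concave and
nondecreasing. From $M\ge B(1)$ we get $G(x)\le x$. Moreover,
$\E M+2\le(1-c)u$ eventually, for some $c>0$. Indeed, this follows from Lemma
\ref{tree} if $H\to0$, and otherwise $\E M$ is bounded. Chebyshev's inequality
gives $G((1-c)u)\ge0$. By concavity, the slopes of $G$ on $[u-1,u+1]$ thus lie
in $[0,C_1]$, where $C_1=2/c$.

The function $\ln\Psi$ is decreasing and $(\ln\Psi)''\ge-1$. If $b$ is a
supergradient of $G$ at $x_0\in[u-1,u+1]$, then
\begin{align*}
\ln P(M>x)&\ge\ln\Psi\bigl(G(x_0)+b(x-x_0)\bigr)\\
&\ge\ln P(M>x_0)+b\,(\ln\Psi)'(G(x_0))(x-x_0)-\tfrac12C_1^2(x-x_0)^2 .
\end{align*}
Hence $\ln\mu(x)+C_1^2x^2/2$ has a supporting line at each point of $[-1,1]$. It
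is therefore convex there, and so is $\nu(x)=\mu(x)e^{C_1^2x^2/2}$. For
$0<\delta<1/2$, convexity gives
$$\frac1\delta\int_0^\delta\bigl(2\nu(x)-\nu(2x)\bigr)dx\le\nu(0)
\le\frac1{2\delta}\int_{-\delta}^\delta\nu(x)\,dx .$$
Use weak convergence in both integrals and then let $\delta\to0$. This gives
$\mu(0)\to(2\pi(1-z_*))^{-1/2}$, that is,
$$P(M>u)\sim\frac{e^{-\lambda u}\,\E e^{\lambda M}}{\lambda\sqrt{2\pi(1-z)}}.$$
Lemma \ref{laplace} and the continuity of $R$ now give \eqref{formula}.
\hfill$\Box$

\medskip
\textbf{Proof of Corollary \ref{range}.} (i) By Theorem \ref{main}(ii),
$P(M>u)\to0$ implies $\liminf Hu^2\ge8$. To prove \eqref{ratio}, we may assume
that $Hu^2$ and $Hu$ converge in $[0,\infty]$.

If $Hu^2\to8$, then Lemma \ref{pickands} gives
$H\ln A_H(u)\to2\ell(\sqrt8)-4=2\ln2-1>0$. Also $Hu\to0$, so both sides of
\eqref{ratio} tend to $0$.

Otherwise, \eqref{formula} and \eqref{saddle} give
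$$\frac{P(M>u)}{A_H(u)}\sim R(u^{2-1/H})\,\frac{(1+z)^3}{(1+z/2)\sqrt{1-z}}\,
\exp\Bigl(-\frac{2\ln(1+z)-z}H\Bigr),$$
where $z$ is bounded away from $1$ and $z/H=2(1+z)^2/(Hu)^2$. If
$Hu\to a\in(0,\infty]$, then $z\to0$ and the last two factors tend to $1$ and
$e^{-2/a^2}$. If $Hu\to0$, then the ratio tends to $0$, because
$2\ln(1+z)-z\ge(2\ln2-1)z$ on $[0,1]$. This proves \eqref{ratio}.

If $Hu$ is bounded along a subsequence, then $u^{2-1/H}\to0$ along it, and the
upper limit of the ratio along it is less than $1$. If $Hu\to\infty$, then by
the properties of $R$ the ratio tends to $1$ exactly when $u^{2-1/H}\to0$. The
latter is equivalent to $(1/2-H)\ln u\to\infty$.

(ii) Fix $a>0$ and let $H\to0$. By \eqref{ratio}, the ratio equals
$e^{-2/(Hu)^2}+o(1)$ uniformly in $u\ge a/H$. This gives the first limit. Next
fix $\kappa\in(\ve,1)$, let $H\uparrow1/2$, and take
$u=\kappa^{-H/(1-2H)}\to\infty$. The ratio tends to
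$R(\kappa)\ge1+\kappa>1+\ve$, so eventually $u_H(\ve)\ge u$. Letting
$\kappa\downarrow\ve$ completes the proof. \hfill$\Box$

\end{document}
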